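# On finding a randomly placed biclique in an arbitrary bipartite graph: a list-and-match approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard test for a biclique miner overwrites a random submatrix of a background matrix with ones and asks for a biclique of that size. We show that the test can be passed, asymptotically and in polynomial time, against an adversarial background whose rows and columns are not almost entirely ones. Fix $0<\alpha,\beta<1$, and place an $\alpha m\times\beta n$ biclique uniformly at random in an $m\times n$ background. Suppose that every row and column of the background has a fraction at least $\log^{C}(m+n)/\min\{m,n\}$ of zeros. A randomized algorithm then finds, with high probability, a biclique with at least $(1-o(1))\alpha m$ rows and $(1-o(1))\beta n$ columns.

The same algorithm finds a clique of size $(1-o(1))\rho n$ after one of size $\rho n$, with $\rho$ fixed, is placed at random in any $n$-vertex graph of maximum degree at most $n-\log^C n$. The previous guarantee of linear size gave a small constant fraction of the planted size and required maximum degree $(1-\Omega(1))n$. With no degree assumption, we find $(1-o(1))\rho n$ vertices, each adjacent to all but polylogarithmically many of the others.

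**Keywords**—*Maximum edge biclique; Planted clique; Semirandom models; Semidefinite programming; Graph mining*

## 1 Introduction.

A *biclique* of a Boolean matrix is a set of rows and a set of columns that span only ones. Finding one with the most entries is the MAXIMUM EDGE BICLIQUE problem. It is NP-hard [19], yet simple heuristics often do well. Shaham, Yu and Li [21] proposed a Monte Carlo heuristic and tested it by writing a biclique at a random location of a random matrix. They recovered almost all of it, across a range of densities and degree variations.

That experiment has two random ingredients, the background and the location. We ask whether the location alone is enough.

**DEFINITION 1.** *Let $X$ be any $m\times n$ Boolean matrix, called the background. To plant a biclique, choose a set $I$ of $\alpha m$ rows and a set $J$ of $\beta n$ columns, uniformly and independently, and set all entries of $I\times J$ to one. To plant a clique in an $n$-vertex graph, join all pairs in a uniformly random set of $\rho n$ vertices. The algorithm is given the planted sizes and the resulting matrix or graph, but not the background.*

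The clique version is due to Feige [8]. For fixed densities strictly between 0 and 1, we prove the following. The densities may in fact be as small as a small negative power of the dimensions, at the price of a stronger degree condition.

(1) If every row and column of the background has a fraction $\mathrm{polylog}(m+n)/\min\{m,n\}$ of zeros, we find a biclique with a $1-o(1)$ fraction of the planted number of rows, columns and edges (Theorem 4.1).

(2) If every vertex of the background graph has $\mathrm{polylog}(n)$ non-neighbours, we find a clique of size $(1-o(1))\rho n$ (Theorem 4.2).

(3) For every background graph, we find $(1-o(1))\rho n$ vertices, each of which misses at most $\mathrm{polylog}(n)$ of the others (Theorem 4.2).

If only some vertices meet the condition in (1) or (2), the guarantee shrinks in proportion. We assume no regularity, expansion or upper bound on the degrees of the complement. We do not obtain a clique of linear size for every background; Section 5 describes what remains.

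The background can contain decoys that locally look exactly like the planted set. It can also consist of small dense regions of zeros, joined by only a few zeros per vertex. We therefore first compute a short *list* of candidates for each region, and then *match* the candidates of different regions.

Section 2 reviews earlier work. Section 3 gives the algorithm, its proof of correctness and its run-time. Section 4 derives (1)–(3), and Section 5 concludes.

## 2 Related Work.

Earlier guarantees fall into three groups: (i) worst-case inputs; (ii) backgrounds with random edges; and (iii) fixed backgrounds with a random location.

In the first group, a linear-size solution is of little help. Under the Small Set Expansion Hypothesis, it is hard to find a biclique of linear size even when one has almost half of the rows and columns [16]. The same holds for cliques under the Unique Games Conjecture [13]. Given an $\alpha n\times\alpha n$ biclique, Manurangsi's recent algorithm finds a balanced one of side $n^{\Omega(\alpha)}$ [17]. The seed method of [21], which follows Procopiuc et al. [20], has a guarantee for a different objective. Its analysis needs each outside column to have zeros in a constant fraction of the biclique's rows. When zeros are sparse, a seed of logarithmic size meets almost none of them.

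The second group includes planted cliques and bicliques in random graphs [2, 3] and the Feige–Kilian model [9]. These results use random edges between the planted set and the other vertices, and Definition 1 provides none.

The closest work is in the third group. For a background of maximum degree $(1-p)n$, Agrimonti, Bressan and d'Orsi [1] find a clique of size $\frac n5(\rho/3)^{(4/\rho)\log(2/p)}$. They show that ordering by degree fails on general backgrounds, and ask whether a degree assumption is necessary. For a balanced biclique planted in a general, not necessarily bipartite, graph they obtain side $2^{\Omega(\sqrt{\log n})}$. David and Feige [6] and Buhai et al. [4] treat randomly planted colourings under spectral assumptions on the background.

We borrow several ideas. The degree signal is from [1], and the approximate eigenvector property of a planted set appears in [4, 6]. Stage (i) below is recursive spectral partitioning [12]. The loop in stage (ii) is in the spirit of weak regularity [11], and stage (iii) adapts cumulant methods of independent component analysis [10]. Union bounds over compressed semidefinite solutions were used for semirandom cuts in [15]. Stage (v) is in the style of rounding for unique games [5].

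## 3 Finding the Planted Set.

We pass to the complement, whose edges are the zeros of the matrix or the non-edges of the graph. Bicliques and cliques then become independent sets.

**DEFINITION 2.** *A planted instance starts from a graph $H$ on a set $V$ of $N$ vertices. Either $V$ is a single class, or it has two classes that form a bipartition of $H$. Each class has a probability. Write $p_u$ for the probability of the class of $u$, and $q_u$ for that of the class containing its neighbours. Draw independent bits $x_u$ with mean $p_u$, and let $S=\{u:x_u=1\}$. The observed graph $G$ is $H$ with all edges inside $S$ deleted.*

Let $\Lambda$ be an integer exceeding $\ln N$, every $1/p_u$ and $1/(1-p_u)$, and a large absolute constant $\Lambda_0$. The notation $O^*(\cdot)$ hides an absolute power of $\Lambda$. For large absolute constants $C_1$ and $C_2$, chosen in this order, put
$$\gamma=\Lambda^{-C_1},\quad \delta=\gamma^{100},\quad \epsilon=\delta^{C_2},\quad B=\epsilon^{-10},\quad D_0=B^2,\quad D=\Lambda^{12}D_0,\quad L=\Lambda^{11}.$$
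Let $d_u$ be the degree of $u$ in $H$. The operators $P$ and $T$ average a function over the neighbours of a vertex in $H$ and in $G$, respectively. We assume $N\ge D$, since otherwise Theorem 3.1 is trivial.

We use the Johnson–Lindenstrauss lemma in the following form. For $\theta\ge1/N$, any $N^3$ vectors of norm at most 2 have *codes* of $O^*(\theta^{-2})$ bits each, from which all inner products can be read to within $\theta$. Random projection and rounding find such codes efficiently.

**3.1 The LAM Algorithm.** Algorithm 1 outlines the List And Match algorithm. Its five stages are specified below.

---

**Algorithm 1**: LAM.

**Input:** $G$, the classes, their probabilities, and $\Lambda$.
**Output:** Vertex sets $Y$ and $Y^+$.

```
1: partition the vertices of large degree into atoms;     // (i)
2: solve program (A) repeatedly and average;              // (ii)
3: extract a list of at most L labels for each atom;      // (iii)
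4: repeat                                                 // (iv)
5:    solve program (B) with the cuts found so far;
6:    look for a new cut;
7: until no cut is found;
8: choose labels with a Gaussian vector; return Y, Y+;    // (v)
```

---

**(i) Atoms.** Mark each vertex as a *source* or a *target* by a fair coin. For $0\le j\le4$, let $V_j$ be the set of vertices with at least $\Lambda^{2j}D_0$ source neighbours in $G$. For $u,u'\in V_0$ put
$$W_{uu'}=\sum_{v:\,t_v>0}\frac{T_{uv}T_{u'v}}{t_v},\qquad t_v=\sum_{u\in V_0}T_{uv}.$$
This matrix is symmetric and stochastic. Let $\psi=\delta^{20}/(4\Lambda)$.

Starting from $V_0$, split any part whose $W$-Laplacian has second eigenvalue below $\psi^2/2$. Cheeger's inequality supplies a split of weight at most $\psi$ times the size of the smaller side. The final parts are the *atoms*, and $A(u)$ denotes the atom of $u$.

Each atom lies in one class, because $W$ does not connect different classes. Each vertex is on the smaller side at most $\log_2N$ times. Hence, for any vectors $h_u$ with mean $h_A$ on each atom $A$,
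$$\sum_{A(u)\ne A(u')}W_{uu'}\le\delta^{20}N,\qquad \sum_{u\in V_0}\|h_u-h_{A(u)}\|^2\le\psi^{-2}\sum_{u,u'}W_{uu'}\|h_u-h_{u'}\|^2. \tag{3.1}$$

**(ii) Vectors.** Program (A) asks for vectors $e$ and $y_u$, $u\in V$, with $\|e\|=1$, $\|y_u\|\le1$, and
$$\langle y_u,y_v\rangle=0\quad(uv\in G),\qquad \|Ty(u)-q_u(e-y_u)\|\le\epsilon\quad(\deg_G u\ge B).$$
For $u\in V_0$, give functions on the neighbourhood $N_G(u)$ the averaging inner product. Define
$$\Gamma_uf=\operatorname*{avg}_{v\in N_G(u)}f(v)\,(y_v-Ty(u)),$$
so that $\|\Gamma_u\|\le2$. Start from $f_u^0(v)=\ln\deg_G v$. In round $r=0,\dots,\delta^{-1}-1$, find a solution maximizing $\sum_u\|\Gamma_uf_u^r\|^2$, and set $f_u^{r+1}=f_u^r-\frac14\Gamma_u^*\Gamma_uf_u^r$. Average the Gram matrices of all rounds. From now on, $e$, $y$ and $\Gamma_u$ refer to this averaged solution.

**(iii) Lists.** In each atom $A$, draw $2\Lambda^2$ uniformly random *representatives*. Write $p$ and $q$ for the probabilities belonging to $A$. The third and fourth cumulants of a Bernoulli($q$) variable are $q(1-q)(1-2q)$ and $q(1-q)(1-6q(1-q))$. Choose $j\in\{3,4\}$ for which this cumulant $\kappa$ satisfies $|\kappa|\ge q(1-q)/4$.

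For a representative $u$, take the $j$-th cumulant tensor of $y_v$, with $v$ uniform in $N_G(u)$. Contract it with $j-2$ independent standard Gaussian vectors to obtain a symmetric matrix $M_u$. Compute an orthonormal eigenbasis of $\Gamma_u^*M_u\Gamma_u$. Keep the members $\varphi$ that satisfy $\langle\varphi,f_u^0\rangle\le-\Lambda^{-3}/2$ after a choice of sign. By Bessel's inequality there are at most $4\Lambda^8$ of them. Each yields a vector $h=\Gamma_u\varphi$.

Scan all these vectors for the atom, discarding any that lies within $\delta^2$ of one already retained. Draw $\theta$ uniformly from $[\delta^3,2\delta^3]$. Each retained $h$ gives a *label* $\lambda$, with the set $X_\lambda=\{v\in A:\langle y_v,h\rangle>\theta\}$. Delete the labels that violate either inequality in
$$|X_\lambda\cap V_3|\ge p|A\cap V_4|-|A|/\Lambda,\qquad |X_\lambda\cup(A\setminus V_4)|\ge p|A|-|A|/\Lambda. \tag{3.2}$$
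Finally add a *default* label with set $A$. Each atom has at most $L$ labels, and all satisfy (3.2).

**(iv) Matching.** Program (B) has a new unit vector $e$ and a vector $z_\lambda$ for each label. All inner products are nonnegative. The vectors of each atom are mutually orthogonal and sum to $e$. Put $\bar z_v=\sum_{\lambda:\,v\in X_\lambda}z_\lambda$.

In each iteration, find the solution whose Gram matrix has least Frobenius norm, subject to all earlier cuts. Encode its vectors with precision $\gamma^6$, and let $[\lambda,\lambda']$ be the decoded value of $\langle z_\lambda,z_{\lambda'}\rangle$. A label $\lambda$ is *far* from an atom if $[\lambda,\lambda]-[\lambda,\lambda']>\gamma$ for every label $\lambda'$ of that atom. In that case
$$\|z_\lambda\|^2\ge\langle z_\lambda,e-z_{\lambda'}\rangle\ge\gamma/2\quad\text{for all those }\lambda'.$$
Otherwise $\langle z_\lambda,e-z_{\lambda'}\rangle\le2\gamma$ for one of them. Add a cut by the first applicable step below. A cut is a linear inequality in the Gram matrix, with coefficients fixed when it is added.

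*Step 1.* Take a maximal matching $\mathcal M_1$ among the edges of $G[V_0]$ with $\langle\bar z_u,\bar z_v\rangle>\gamma^{20}$. If $|\mathcal M_1|\ge\gamma^{20}N$, add
$$\sum_{uv\in \mathcal M_1}\langle\bar z_u,\bar z_v\rangle\le\gamma^{50}N. \tag{K}$$

*Step 2.* Start with $Z=\emptyset$. A pair $(\lambda,u)$ is *eligible* for a target $v\in V_1$ if:

- $u$ is a source in $V_1\setminus Z$ and $uv\in G$;
- $\lambda$ is a label of $A(u)$ and $u\notin X_\lambda$;
- $\lambda$ is far from $A(v)$.

If $v$ has $n_v>0$ eligible pairs, call $v$ *active*, and give each triple $(\lambda,u,v)$ weight $w=1/n_v$. While some source carries total weight above $\gamma^{-10}$, add it to $Z$ and recompute. Each addition decreases $\sum_v\ln(1+n_v)$ by at least $\gamma^{-10}/2$. Thus $|Z|\le O^*(\gamma^{10})N$ at the end.

A triple is *linked* if some label $\lambda'$ with $v\in X_{\lambda'}$ has $[\lambda,\lambda']>\gamma^5$. Fix one such $\lambda'$ for each linked triple. Step 2 applies if $V_2$ contains at least $\gamma^2N$ active targets. If the linked triples have weight at least $\gamma^5N$, add
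$$\sum_{\text{linked}}w\,\langle z_\lambda,e-z_{\lambda'}\rangle\le\gamma^7N. \tag{C}$$
If they do not, add
$$\sum_{\text{all triples}}w\,\langle z_\lambda,\bar z_v\rangle\ \ge\ \frac1\Lambda\sum_{\text{triples with }v\in V_2}w\,\|z_\lambda\|^2-\gamma^4N. \tag{F}$$

*Step 3.* Consider the edges of $G[V_3]$ for which some label at one end is far from the atom at the other end. Take a maximal matching $\mathcal M_2$ of them, and fix one such label $\lambda$ for each of its edges. If $|\mathcal M_2|\ge4\gamma^{1/2}N$, add
$$\sum_{\mathcal M_2}\|z_\lambda\|^2\le\gamma^{3/2}N. \tag{P}$$

**(v) Rounding.** When no step applies, let $Z'$ be the vertex set of $\mathcal M_1\cup \mathcal M_2$. Draw a standard Gaussian vector $g$, and give each label the score $|\langle g,z_\lambda\rangle|$. Put $\mu=20\sqrt{\Lambda\gamma}$. An atom is *decisive* if its best score exceeds zero and all its other scores by more than $2\mu$.

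Let $Y$ be the union of the winning sets of the decisive atoms, restricted to $V_3\setminus Z'$. To obtain $Y^+$, take $Y\cup(V\setminus V_4)$ and delete the vertices having more than $D$ neighbours in this set.

REMARK 1. Cut (K) forbids conflicts. Cut (F) says that a label must leave room for a fair share of planted neighbours. Cut (C) turns a correlation between labels into an implication, and cut (P) removes labels that cannot be matched.

REMARK 2. The output may use decoys in some regions. The algorithm makes the choices in different regions compatible without deciding which candidate was planted.

**3.2 Correctness of the Algorithm.** The main result of this subsection is the following.

**THEOREM 3.1.** *Let $U=\{u:d_u\ge D\}$. Suppose that stages (iii)–(v) are repeated $10\Lambda$ times. With probability at least $1-e^{-5\Lambda}$, some repetition returns sets with the following properties for every class $V'$, where $p$ is the probability of that class:*

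*(a) $Y$ is independent in $G$, and $|Y\cap V'|\ge p|U\cap V'|-4N/\Lambda$.*

*(b) $G[Y^+]$ has maximum degree at most $D$, and $|Y^+\cap V'|\ge p|V'|-4N/\Lambda$.*

*A repetition with these properties can be selected without knowing $H$.*

The proof has two parts. Theorem 3.2 shows that the lists contain the planted set, and that their other members carry little information about it. Lemma 3.7 then shows that no cut excludes the planted choice.

A quantity is *negligible* if it is at most $\delta^{-c'}\epsilon^{c}$ for absolute constants $c,c'>0$. We write $\approx$ for equality up to a negligible error. We make only boundedly many such estimates, so $C_2$ can make each error smaller than $\delta^{100}$. By Markov's inequality, an error that is negligible on average is negligible outside a set of negligible measure. For vectors of norm $O^*(1)$, mean errors and mean square errors are interchangeable in this sense.

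Put $\tilde x=x-p$ and $V_j^*=\{u:d_u\ge\Lambda^{2j}D_0\}$. Let $\pi_0$ give mass $1/N$ to each vertex of $V_0^*$, and let $\pi_1=\pi_0P$. We write $\pi_i(f)$ for the integral of $f$. Both measures have total mass at most one and satisfy
$$\pi_i(v)\le d_v/(ND_0). \tag{3.3}$$
In particular, the vertices with $d_v<2\Lambda B$ have negligible measure.

**LEMMA 3.1.** *With probability at least $1-e^{-10\Lambda}$, the following hold.*

*(a) If $d_u\ge B$, then $|P\tilde x(u)|\le\epsilon^2$ and $|P(\tilde x\ln d)(u)|\le\epsilon^2$. Moreover, at least $d_u/(4\Lambda)$ neighbours of $u$ are sources outside $S$.*

*(b) For all $f_1,\dots,f_4:V\to[-1,1]$, the product $F=\prod_iPf_i$ satisfies $|\pi_0(\tilde xF)|\le\epsilon$ and $\pi_0(|P(\tilde xF)|)\le\epsilon$.*

*Proof.* Part (a) follows from Hoeffding's inequality and a union bound.

For (b), write
$$\pi_0(|P(\tilde xF)|)=\max_{f_0:V\to[-1,1]}\sum_v\pi_1(v)\,\tilde x_vF(v)\,Qf_0(v),\qquad Qf_0(v)=\frac{\sum_u\pi_0(u)P_{uv}f_0(u)}{\pi_1(v)}.$$
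Here $|Qf_0|\le1$. By symmetrization, the expected supremum over $f_0,\dots,f_4$ is at most twice the expected supremum with $\tilde x_v$ replaced by independent uniform signs $s_v$.

A product of five numbers is a fixed linear combination of fifth powers of their signed sums, and $t^5$ is Lipschitz on $[-5,5]$. The contraction principle [14] states that
$$\mathbb E\sup_t\sum_vs_v\phi_v(t_v)\le\mathbb E\sup_t\sum_vs_vt_v$$
for 1-Lipschitz functions $\phi_v$ vanishing at zero. Our expectation is therefore at most a constant times
$$\mathbb E\sum_{u}\Big|\sum_vs_v\pi_1(v)P_{vu}\Big|+\mathbb E\sum_u\pi_0(u)\Big|\sum_vs_vP_{uv}\Big|\le\Big(N\sum_v\frac{\pi_1(v)^2}{d_v}\Big)^{1/2}+D_0^{-1/2}\le2D_0^{-1/2},$$
where the last step uses (3.3).

Changing $x_v$ changes the supremum by at most $\pi_1(v)$, and $\sum_v\pi_1(v)^2\le1/D_0$. McDiarmid's inequality [18] bounds the probability of exceeding the mean by $\epsilon/2$ by $\exp(-\epsilon^2D_0/2)$. The bound on $|\pi_0(\tilde xF)|$ follows in the same way, with $\pi_0$ in place of $\pi_1$ and without $Q$. ∎

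Assume Lemma 3.1 from now on. Part (a) shows that $y_u=x_ue$ is feasible for (A), that $T_{uv}\le2\Lambda P_{uv}$ when $d_u\ge B$, and that
$$V_{j+1}^*\subseteq V_j\subseteq V_j^*. \tag{3.4}$$

Call a vector field *smooth* if it equals $Pf$ on non-isolated vertices, for some $f$ with $\|f_v\|\le O^*(1)$. For all smooth fields, all $k\le3$ and $i\in\{0,1\}$,
$$\pi_0\big(\|P(\tilde x\,F_1\otimes\cdots\otimes F_k)\|\big)\approx0,\qquad \pi_i\big(\tilde x\,\langle F_1,F_2\rangle^2\big)\approx0. \tag{3.5}$$
To see this, apply Lemma 3.1(b) to Gaussian projections of the fields, whose maxima have moments $O^*(1)$. The Euclidean norm of a tensor of order at most three is at most a constant times its expected absolute value on independent Gaussian vectors. Also, $\langle F_1,F_2\rangle^2$ is the expectation of a product of four Gaussian projections.

**LEMMA 3.2.** *For any solution of (A), define the smooth fields*
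$$a=e-\frac{Py}{q},\qquad b=\frac{P(\tilde xy)}{q(1-q)}.$$
*On average under each of $\pi_0$ and $\pi_1$, we have $y\approx a+xb$ and $\langle a,b\rangle\approx0$. Moreover,*
$$\sum_{u,v}\pi_0(u)P_{uv}\|b_u-b_v\|^2\approx0.$$

*Proof.* Let $d_u\ge2\Lambda B$. If $u\notin S$, then $Ty(u)=Py(u)$. If $u\in S$, then
$$Ty(u)\approx\frac{P((1-x)y)(u)}{1-q_u}=Py(u)-q_ub_u.$$
The last constraint of (A) now gives $y_u\approx a_u+x_ub_u$.

The vector $y_u$ is orthogonal to $Ty(u)$, so $\langle y_u,e-y_u\rangle\approx0$. If $u\notin S$, it is orthogonal to the vectors of all its $H$-neighbours, and hence to $b_u$. Therefore each of
$$(1-x)\langle a,b\rangle^2,\qquad(1-x)\langle a,e-a\rangle^2,\qquad x\,\langle a+b,e-a-b\rangle^2$$
has negligible integral under both measures. By (3.5), we may replace $x$ by $p$ in these integrals. All three inner products are thus negligible on average. Combining them gives $\|b\|^2\approx\langle b,e\rangle$ on average.

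Since $\tilde xx=p(1-p)+(1-p)\tilde x$, (3.5) gives, on average under $\pi_0$,
$$q(1-q)b=P(\tilde xy)\approx P(\tilde xa)+P(\tilde xxb)\approx q(1-q)Pb.$$
Consequently
$$\pi_1(\|b\|^2)\approx\pi_1(\langle b,e\rangle)=\pi_0(\langle Pb,e\rangle)\approx\pi_0(\|b\|^2).$$
The sum in the lemma equals $\pi_1(\|b\|^2)-2\pi_0(\langle b,Pb\rangle)+\pi_0(\|b\|^2)$, which is therefore negligible. ∎

We have
$$\sum_{u,u'}W_{uu'}\|b_u-b_{u'}\|^2\le4\sum_{u\in V_0}\sum_vT_{uv}\|b_u-b_v\|^2.$$
Thus Lemma 3.2 and (3.1) imply that $b_u\approx b_{A(u)}$ for all but a negligible fraction of the $N$ vertices.

A *description* is a bit string that is decoded using $H$ and the parameters, but not $x$ or the marks. It *describes* a labelling or a subset of $V_0$ if it yields an object on $V$ that agrees with it on $V_0$. Short descriptions play the role of the discriminating sets of [20, 21]: they are few enough for a union bound.

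**LEMMA 3.3.** *There are at most $\delta^{19}N$ atoms, and the partition has a description of length $O^*(\delta^{20})N$. Except with probability $e^{-10\Lambda}$, the atoms that violate either of*
$$|A\setminus S|\ge\frac{|A|}{2\Lambda},\qquad |S\cap A\cap V_4^*|\ge p|A\cap V_4^*|-\frac{|A|}{2\Lambda}$$
*contain at most $\delta N$ vertices.*

*Proof.* Assign each vertex $v$ to the atom contributing most to $t_v$. By (3.1), the pairs $(u,v)$ with $u\in V_0$ and $v$ not assigned to $A(u)$ have total $T$-weight at most $\delta^{20}N$. For every $u\in V_0$, its $H$-neighbours outside $S$ carry at least $1/(2\Lambda)$ of its $T$-weight.

Sample vertices outside $S$ at rate $4\Lambda^2/D_0$, order them randomly, and record their assigned atoms. Predict $A(u)$ from the first sampled $H$-neighbour of $u$. The expected sample size and the expected number of errors are both $O^*(\delta^{20})N$. Some sample, with a list of corrections, therefore gives the description and the bound on the number of atoms.

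Let $V^\dagger$ consist of the vertices with at least $D_0$ source neighbours in $H$. Fix the marks and a description, whose decoded parts we denote by $\hat A$. For $F=V^\dagger$ or $F=V_4^*$, the quantity
$$\sum_{\hat A}\Big|\sum_{v\in\hat A\cap F}\tilde x_v\Big|$$
has mean at most $\delta^9N$. It changes by at most one when a bit changes. By McDiarmid's inequality and a union bound, it is at most $\delta^8N$ for all descriptions. The two claims follow from Markov's inequality, using $V^\dagger\setminus S\subseteq V_0\subseteq V^\dagger$ and $V_4^*\subseteq V_0$. ∎

For $u\in V_0$, let $\xi_u$ be the function $x-Tx(u)$ on $N_G(u)$. It is zero if $u\in S$. If $u\notin S$, then $\|\xi_u\|^2\approx q_u(1-q_u)$ and $\Gamma_u\xi_u\approx q_u(1-q_u)b_u$.

**LEMMA 3.4.** *For the averaged solution, all but $O^*(\delta)N$ vertices $u\in V_0\setminus S$ satisfy*
$$\langle f_u^0,\xi_u\rangle\le-\Lambda^{-3}/2\qquad\text{and}\qquad\|b_u\|\ge\delta.$$

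*Proof.* If $v$ is a neighbour of $u$ and $d_v\ge B$, then $\ln\deg_Gv\approx\ln d_v+x_v\ln(1-p_u)$. Lemma 3.1(a) and (3.3) therefore give
$$\langle f_u^0,\xi_u\rangle\approx q_u(1-q_u)\ln(1-p_u)\le-\Lambda^{-3}$$
outside a negligible set.

Write $\Gamma_u^r$ for the operator of round $r$. The update decreases $\|f_u^r\|^2$ by at least $\frac14\|\Gamma_u^rf_u^r\|^2$. Hence $\sum_r\|\Gamma_u^rf_u^r\|^2\le4\Lambda^2$ for each $u$, and some round has optimum at most $4\Lambda^2\delta N$.

In that round, the feasible solution $y=xe$ has value $\sum_u\langle f_u^r,\xi_u\rangle^2$. So all but $O^*(\delta)N$ vertices have $|\langle f_u^r,\xi_u\rangle|\le\Lambda^{-3}/4$. For each such vertex that also satisfies the first inequality of the lemma, Cauchy–Schwarz gives
$$\frac{\Lambda^{-3}}4\le\frac14\sum_r|\langle\Gamma_u^rf_u^r,\Gamma_u^r\xi_u\rangle|\le\frac\Lambda2\Big(\sum_r\|\Gamma_u^r\xi_u\|^2\Big)^{1/2}.$$
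The averaged solution thus has $\|\Gamma_u\xi_u\|^2\ge\delta\Lambda^{-8}/4$, which implies $\|b_u\|\ge\delta$. ∎

Call $u\in V_0$ *good* if the following hold:

- $y_u\approx a_u+x_ub_u$, $\langle a_u,b_u\rangle\approx0$ and $b_u\approx b_{A(u)}$;
- on average over $v\in N_G(u)$, $y_v\approx a_v+x_vb_u$ and $\langle a_v,b_u\rangle\approx0$;
- $P(\tilde x\,a^{\otimes k})(u)\approx0$ for $k\le3$;
- if $u\notin S$, both inequalities of Lemma 3.4 hold.

The preceding estimates show that all but $O^*(\delta)N$ vertices of $V_0$ are good.

**LEMMA 3.5.** *Let $u$ be a good representative of an atom $A$. If $u\in S$, every vector $h$ that it yields has $\langle h,b_A\rangle\approx0$. If $u\notin S$, then with probability $1-O(\delta)$ it yields one vector $h\approx\sqrt{q(1-q)}\,b_A$, and all its other vectors have $\langle h,b_A\rangle\approx0$.*

*Proof.* Drop the subscript $u$. Goodness gives $\Gamma^*b\approx\|b\|^2\xi$, and hence
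$$\langle\Gamma\varphi,b\rangle\approx\|b\|^2\langle\varphi,\xi\rangle\quad\text{for every unit }\varphi. \tag{3.6}$$
This settles the case $u\in S$, where $\xi=0$.

Let $u\notin S$, so that $\|b\|\ge\delta$. Let $\Pi$ project orthogonally to $b$. On the neighbourhood of $u$ we have $\Pi y_v\approx a_v$ on average. By the third property of goodness, the moment tensors of $y_v$ up to order four are negligibly far from those of $\Pi y_v+x'b$, where $x'$ is an independent Bernoulli($q$) variable.

Cumulants of independent variables add. Contraction with independent Gaussians preserves the squared Euclidean norm in expectation. So, with probability $1-\delta$,
$$M\approx M_0+\kappa\|b\|^{j-2}\omega\,bb^{*}.$$
Here $M_0$ is the contracted cumulant of $\Pi y_v$, and $\omega$ is a product of $j-2$ standard Gaussians independent of $M_0$.

The relations $\Gamma\xi\approx q(1-q)b$ and $\Gamma^*b\approx\|b\|^2\xi$ give $\Gamma\approx\Gamma_0+b\xi^*$, where $\Gamma_0$ is a fixed operator with $\Gamma_0\xi=0$ and $\Gamma_0^*b=0$. Thus, with probability $1-O(\delta)$,
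$$\Gamma^*M\Gamma\approx\Gamma_0^*M_0\Gamma_0+\kappa\|b\|^{j+2}\omega\,\xi\xi^*.$$

The function $\xi$ is an eigenfunction of the right side, with an eigenvalue $\nu$ independent of the first term. With probability $1-O(\delta)$, every Gaussian factor of $\omega$ has modulus at least $\delta$, and the first term has Frobenius norm $O(1/\delta)$. Then $|\nu|\ge\delta^9$, and the first term has $O(\delta^{-20})$ eigenvalues of modulus above $\delta^9/2$.

Condition on everything except one Gaussian factor. The density of $\nu$ is then at most $\delta^{-8}$. So, with probability $1-O(\delta)$, it is at distance at least $\delta^{30}$ from all other eigenvalues.

By the Davis–Kahan theorem [7], a perturbation moves an isolated unit eigenvector by $O(\text{perturbation}/\text{gap})$. One computed eigenfunction is therefore $\approx\pm\xi/\|\xi\|$. Lemma 3.4 shows that it is kept, with the positive sign. The other eigenfunctions are orthogonal to it, and (3.6) finishes the proof. ∎

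**THEOREM 3.2.** *Assume the conclusions of Lemmas 3.1 and 3.3. With probability at least $0.9$ over stage (iii), we can designate one label $A^*$ in each atom so that:*

*(a) The union $X^*$ of the designated sets differs from $S\cap V_0$ in a set $E$ of size $O^*(\delta)N$.*

*(b) One string of length $O^*(\delta)N$ describes the atoms, the designation, the sets $E$ and $X^*\cap E$, and the sets of all non-designated labels.*

*Proof.* Call an atom *successful* if all its representatives are good, at least one lies outside $S$, and each satisfies the conclusion of Lemma 3.5. The representatives are uniform. By Lemmas 3.3 and 3.5, unsuccessful atoms contain $O^*(\delta)N$ vertices in expectation.

In a successful atom, the vectors close to $\sqrt{q(1-q)}\,b_A$ are negligibly far from one another. They are more than $\delta^2$ from all the other vectors, which are nearly orthogonal to $b_A$. Exactly one of them therefore survives the scan. For this vector $h$ and every good $v\in A$,
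$$\langle y_v,h\rangle\approx x_v\sqrt{q(1-q)}\,\|b_A\|^2.$$
The coefficient of $x_v$ exceeds $3\delta^3$, so this label agrees with $S$ on all good vertices of $A$.

By (3.4) and Lemma 3.3, the label satisfies (3.2), except in atoms containing $O^*(\delta)N$ vertices in total. Designate it where possible. Call the remaining atoms *exceptional*, and designate their default labels. This proves (a), in expectation.

Every other retained vector $h$ of a successful atom satisfies $\langle y_v,h\rangle\approx\langle a_v,h\rangle$ at good vertices $v\in A$. By Hoeffding's inequality, there is a set $R$ of $O^*(\delta^{-8})N/D_0$ vertices with the following property. For every $v\in V_0^*$ and every retained $h$, averaging $\langle y,h\rangle$ over the $H$-neighbours of $v$ in $R$ approximates $P\langle y,h\rangle(v)$ to within $\delta^4$.

Record $R$, the thresholds to precision $\delta^4$, and codes of precision $\delta^4$ for $e$, the vectors on $R$, and the retained vectors. There are at most $\delta^{19}N$ atoms, so this takes at most $\delta N$ bits. It determines each $\langle a_v,h\rangle$ to within $O^*(\delta^4)$.

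The threshold is uniform on an interval of length $\delta^3$. Hence membership of a good vertex in a non-designated set is predicted wrongly with probability $O^*(\delta)$. Append all corrections, all memberships in exceptional atoms, the designation, $E$, $X^*\cap E$, and the description from Lemma 3.3. The expected length is $O^*(\delta)N$. Markov's inequality completes the proof. ∎

The next lemma passes from edges with one pattern of bits to all edges. In particular, it gives information about the edges that planting deleted.

**LEMMA 3.6.** *Fix a rule that decodes each string of length at most $\gamma^{50}N$ into a set $\mathcal E$ of ordered edges of $H$. Fix a pattern prescribing some of the bits and marks of the two ends. With probability at least $1-e^{-10\Lambda}$, the following holds for every string. If $k$ vertices cover the edges of $\mathcal E$ having that pattern, then $O^*(k+\gamma^{50}N)$ vertices cover all of $\mathcal E$.*

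*Proof.* For each string, fix a maximal matching $\mathcal M\subseteq\mathcal E$. Its edges have the pattern independently, each with probability at least $1/(4\Lambda^2)$. Except with probability $\exp(-|\mathcal M|/(32\Lambda^2))$, at least $|\mathcal M|/(8\Lambda^2)$ of them do.

Take a union bound over the strings with $|\mathcal M|\ge64\Lambda^2\gamma^{50}N$. For those strings, $|\mathcal M|\le8\Lambda^2k$. In every case, the vertices of $\mathcal M$ cover $\mathcal E$. ∎

The *designated solution* of (B) sets $z_{A^*}=e$ in every atom and all other label vectors to zero.

**LEMMA 3.7.** *Outside an event of probability $3e^{-10\Lambda}$ over the bits and marks, the following holds whenever Theorem 3.2(a,b) holds. Every cut of stage (iv) is satisfied by the designated solution.*

*Proof.* Append the current codes to the string of Theorem 3.2. The result has length at most $\gamma^{50}N$. It determines all values $[\lambda,\lambda']$, and hence which labels are far from which atoms. Our probabilistic statements hold for all strings, so they apply in every iteration.

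*Cut (K).* Every edge of $G$ inside $X^*$ meets $E$. The designated value is at most $|E|\le\gamma^{50}N$.

*Cut (C).* Let $\mathcal E$ consist of the ordered edges $(u,v)$ of $H[V_1^*]$ for which some non-designated label $\lambda'$ satisfies
$$v\in X_{\lambda'},\qquad[A(u)^*,\lambda']>\gamma^5.$$
Consider the pattern $x_u=1$, $x_v=0$. An edge with this pattern belongs to $G[V_0]$. If also $u\notin E$, then $u\in X^*$, and the current solution has $\langle\bar z_u,\bar z_v\rangle\ge\gamma^5/2$.

Step 1 did not apply, so $E$ and the vertices of $\mathcal M_1$ cover these edges with $O(\gamma^{20})N$ vertices. By Lemma 3.6, $O^*(\gamma^{20})N$ vertices cover all of $\mathcal E$.

A linked triple contributes to the designated value only if $\lambda$ is designated and $\lambda'$ is not. Its edge then lies in $\mathcal E$. Each vertex carries weight at most $\gamma^{-10}$, so the value is $O^*(\gamma^{10})N\le\gamma^7N$.

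*Cut (F).* Append $Z$ to the string, making its length $O^*(\gamma^{10})N$. Fix the marks, the bits of all sources, and a string. These determine which sources lie in $V_1$ and which label sets contain them.

For a target $v\in V_2^*$ and $i\in\{0,1\}$, they therefore determine the pairs that would be eligible if $x_v=i$. Let $r_v(i)$ be the fraction of these pairs that have $\lambda$ designated and $x_u=0$. Set it to zero if there are no pairs. Changing $i$ from 0 to 1 removes exactly the pairs with $x_u=1$. Thus
$$r_v(1)\ge r_v(0).$$

The target bits are still independent. Hoeffding's inequality and a union bound show that, except with probability $e^{-10\Lambda}$, every string satisfies
$$\sum_vx_vr_v(1)\ge\frac1\Lambda\sum_vr_v(1)-\frac{\gamma^4N}2,$$
where the sums are over targets in $V_2^*$.

By (3.4), $V_2\subseteq V_2^*\subseteq V_1$. For the designated solution, the left side of (F) is at least $\sum_vx_vr_v(1)-|E|$. An eligible pair with a designated label has $x_u=0$ unless $u\in E$. The sum on the right side of (F) is therefore at most $\sum_vr_v(1)+\gamma^{-10}|E|$. The cut follows.

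*Cut (P).* Now let $\mathcal E$ consist of the ordered edges $(u,v)$ of $H[V_3^*]$ for which $A(u)^*$ is far from $A(v)$. Consider the pattern in which $u$ is a source, $v$ is a target, and $x_u=0$. Unless $u\in E\cup Z$, the pair $(A(u)^*,u)$ is eligible for $v$, so $v$ is an active target in $V_2$.

Step 2 did not apply, so $O(\gamma^2)N$ vertices cover these edges. Lemma 3.6 covers all of $\mathcal E$ with $O^*(\gamma^2)N$ vertices. Only edges of $\mathcal M_2$ lying in $\mathcal E$ contribute to the designated value. That value is at most $O^*(\gamma^2)N\le\gamma^{3/2}N$. ∎

*Proof of Theorem 3.1.* By Lemma 3.7, program (B) stays feasible. Subsection 3.3 shows that the loop ends. At that point $|Z'|\le O(\gamma^{1/2})N\le N/\Lambda$.

Let $uv$ be an edge of $G[V_3\setminus Z']$. Then $\langle\bar z_u,\bar z_v\rangle\le\gamma^{20}$, and no label at either end is far from the other atom. Take a label $\lambda$ of $A(u)$ with $\|z_\lambda\|^2>4\gamma$. Some label $\lambda'$ of $A(v)$ has $\langle z_\lambda,e-z_{\lambda'}\rangle\le2\gamma$, and so $\langle z_\lambda,z_{\lambda'}\rangle>2\gamma$.

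In turn, some label $\lambda''$ of $A(u)$ has $\langle z_{\lambda'},e-z_{\lambda''}\rangle\le2\gamma$. Nonnegativity of the inner products forces $\lambda''=\lambda$. We conclude that $\lambda$ has a *partner* $\lambda'$ with
$$\|z_\lambda-z_{\lambda'}\|^2\le4\gamma,\qquad\langle z_\lambda,z_{\lambda'}\rangle>2\gamma. \tag{3.7}$$

With probability at least $0.99$, we have $|\langle g,z\rangle|\le10\sqrt\Lambda\,\|z\|$ whenever $z$ is a label vector or a difference of two label vectors. Assume this. Winners of decisive atoms then have squared norm above $4\gamma$, and the scores of partners differ by at most $\mu$.

Suppose that both $A(u)$ and $A(v)$ are decisive. Each winner has a partner in the other atom, so the winning scores differ by at most $\mu$. The partner of the winner of $A(u)$ is then within $2\mu$ of the best score in $A(v)$. It must be the winner there. If both $u$ and $v$ were in $Y$, (3.7) would give $\langle\bar z_u,\bar z_v\rangle>2\gamma$, a contradiction. Hence $Y$ is independent.

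Within an atom the scores are independent, and some label has squared norm at least $1/L$. The best score is thus at most $\sqrt\mu$ with probability $O(\sqrt{L\mu})$. Otherwise its vector has norm at least $\sqrt\mu/(10\sqrt\Lambda)$. The score of a vector of that norm lies within $2\mu$ of another given score with probability $O(\sqrt{\Lambda\mu})$.

A union bound over pairs shows that an atom is indecisive with probability $O^*(\gamma^{1/4})$, apart from the event already excluded. With probability at least $0.9$, indecisive atoms contain at most $N/\Lambda$ vertices. Summing (3.2) over the other atoms gives
$$|Y\cap V'|\ge p|V_4\cap V'|-3N/\Lambda,\qquad|(Y\cup(V\setminus V_4))\cap V'|\ge p|V'|-3N/\Lambda. \tag{3.8}$$
Since $U\subseteq V_5^*\subseteq V_4$, part (a) follows.

Every edge inside $Y\cup(V\setminus V_4)$ has an end of degree below $\Lambda^{10}D_0$. There are at most $\Lambda^{10}D_0N$ such edges. Forming $Y^+$ therefore deletes at most $2N/\Lambda^2$ vertices, which proves (b).

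Given the events on the bits and marks, each repetition succeeds with probability at least $1/2$. Independence of $Y$ and the inequalities (3.8) can be checked from $G$, so a successful repetition can be selected. The total failure probability is below $e^{-5\Lambda}$. ∎

**3.3 Run-time.** All parameters and their reciprocals are at most $N$. Stages (i)–(iii) use polynomially many eigenvalue computations and semidefinite programs.

In stage (iv), each new cut is violated by the current solution by at least one:

- The left side of (K) is at least $\gamma^{40}N$.
- The left side of (C) is at least $\gamma^6N/2$.
- The left side of (F) is at most $(2L+1)\gamma^5N$, while its right side is at least $\gamma^3N/(2\Lambda)-\gamma^4N$.
- The left side of (P) is at least $2\gamma^{3/2}N$.

The coefficients are polynomially bounded, so the next Gram matrix is at distance at least $1/\mathrm{poly}(N)$ from the current one. Both are minimum-norm points of nested convex sets. The squared norm therefore increases by at least the squared distance. It never exceeds $(NL+1)^2$, so there are polynomially many iterations. A repetition is abandoned if its program becomes infeasible.

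All estimates have inverse-polynomial slack, so inverse-polynomial numerical accuracy suffices. The run-time is $N^{O(1)}$, with an absolute exponent.

## 4 Bicliques and Cliques.

We now return to Definition 1. The constant $C$ below is absolute, and $\eta\in(0,1)$ is an input.

**THEOREM 4.1.** *Let $0<\alpha,\beta<1$, and put*
$$\sigma=\min\{\alpha,1-\alpha,\beta,1-\beta\},\qquad\Delta=\Big(\frac{2\ln(m+n)}{\sigma\eta}\Big)^C.$$
*Call a row or column of the background exposed if its fraction of zeros is at least $\Delta/\min\{m,n\}$. Let $\mu_1$ and $\mu_2$ be the fractions of exposed rows and columns. A randomized polynomial-time algorithm finds, with probability at least $1-1/(m+n)$, a biclique $(I',J')$ with*
$$|I'|\ge(\mu_1-\eta)|I|,\qquad|J'|\ge(\mu_2-\eta)|J|.$$

*Proof.* Assume $m\ge n$. If $n<\Delta$, nothing is exposed and the claim is trivial. Otherwise put $\tau=\sigma\eta/4$, and sample $m'=\min\{m,\lceil2n/\tau^2\rceil\}$ rows uniformly. Run LAM on the zeros of this submatrix, with $\Lambda=\lceil2\Lambda_0\tau^{-3}\ln(m+n)\rceil$. Then $4N/\Lambda\le\tau n$, and $C$ can be chosen so that $\Delta\ge2D$. Let $J'$ be the set of columns in $Y$. Let $I'$ consist of all rows of the full matrix that are one throughout $J'$.

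First suppose that rows and columns are planted independently, with probabilities $\alpha$ and $\beta$. Exposed rows have at least $D$ zeros. Exposed columns retain at least $D$ zeros in the sample, except with probability $ne^{-D/4}$.

For each of the $2^n$ column sets, consider the fraction of rows that are one throughout it. By Hoeffding's inequality, the sample estimates all these fractions, as well as $\mu_1$, to within $\tau$. The failure probability is at most $2(2^n+1)e^{-4n}$. Theorem 3.1(a) now gives
$$|J'|\ge(\beta\mu_2-\tau)n,\qquad|I'|\ge(\alpha(\mu_1-\tau)-2\tau)m.$$
These imply the stated bounds.

The planted sets have exactly their expected sizes with probability at least $1/((m+1)(n+1))\ge e^{-2\Lambda}$. Conditioning on this event gives Definition 1, and leaves a failure probability below $1/(m+n)$. ∎

**COROLLARY 4.1.** *Suppose that all rows and columns are exposed, that $\eta\le1/4$, and that the background has no biclique with more than $\eta|I||J|$ edges. With the same probability, the output has at least $1-4\eta$ times the edges of a maximum edge biclique. It also contains at least a $1-3\eta$ fraction of each of $I$ and $J$.*

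*Proof.* For any biclique $(I'',J'')$, both $(I''\setminus I,J'')$ and $(I'',J''\setminus J)$ are bicliques of the background. The optimum is therefore at most $(1+2\eta)|I||J|$, whereas the output has at least $(1-\eta)^2|I||J|$ edges.

Applying the same observation to the output gives $|I'\setminus I|\le\eta|I||J|/|J'|\le2\eta|I|$. Hence $|I'\cap I|\ge(1-3\eta)|I|$, and likewise for columns. ∎

**THEOREM 4.2.** *Plant a clique of size $\rho n$, with $0<\rho<1$, in any graph on $n$ vertices. Put $\sigma=\min\{\rho,1-\rho\}$ and $\Delta=(2\ln n/(\sigma\eta))^C$. Let $\mu_1$ be the fraction of vertices with at least $\Delta$ non-neighbours in the background. A randomized polynomial-time algorithm finds, with probability at least $1-1/n$, both of the following:*

*(a) a clique with at least $(\mu_1-\eta)\rho n$ vertices;*

*(b) a set of at least $(1-\eta)\rho n$ vertices, each adjacent to all but at most $\Delta$ of the others.*

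*Proof.* Apply Theorem 3.1 to the complement, with one class and $\Lambda=\lceil2\Lambda_0\ln n/(\sigma\eta)\rceil$. Then $4n/\Lambda\le\eta\rho n$, and $D\le\Delta$ for a suitable $C$. Condition on $|S|=\rho n$, which has probability at least $1/(n+1)$. ∎

Taking $\eta$ to be the reciprocal of the logarithm of the number of vertices gives statements (1)–(3) of the introduction.

## 5 Discussion, Conclusions and Future Work.

A random location is enough to reach the planted size asymptotically, provided that almost every vertex has polylogarithmically many non-neighbours. For bicliques, the corresponding condition is the one in Theorem 4.1. The background may otherwise be chosen by an adversary. For cliques, this weakens the degree requirement of [1] from linear to polylogarithmic, and raises the guaranteed fraction of the planted size to $1-o(1)$.

The result is theoretical. The exponent $C$ is large, we have not optimized it, and we report no experiments.

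One case of Feige's question remains open. Suppose that almost all vertices have an unbounded but at most polylogarithmic number of non-neighbours. Theorem 4.2(b) then gives a near-clique of essentially the planted size, but we do not know how to find a clique of linear size. It would also be useful to determine the best dependence of $\Delta$ on the planted density, and whether the semidefinite programs can be replaced by a procedure as simple as random seeding.

## References

[1] F. AGRIMONTI, M. BRESSAN, AND T. D'ORSI, *On finding randomly planted cliques in arbitrary graphs*, arXiv:2505.06725, 2025.

[2] N. ALON, M. KRIVELEVICH, AND B. SUDAKOV, *Finding a large hidden clique in a random graph*, Random Structures & Algorithms, 13 (1998).

[3] B. AMES AND S. VAVASIS, *Nuclear norm minimization for the planted clique and biclique problems*, Mathematical Programming, 129 (2011).

[4] R.-D. BUHAI, Y. HUA, D. STEURER, AND A. VÁRI-KAKAS, *Finding colorings in one-sided expanders*, arXiv:2508.02825, 2025.

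[5] M. CHARIKAR, K. MAKARYCHEV, AND Y. MAKARYCHEV, *Near-optimal algorithms for unique games*, in Symposium on Theory of Computing, 2006.

[6] R. DAVID AND U. FEIGE, *On the effect of randomness on planted 3-coloring models*, in Symposium on Theory of Computing, 2016, pp. 77–90.

[7] C. DAVIS AND W. M. KAHAN, *The rotation of eigenvectors by a perturbation. III*, SIAM Journal on Numerical Analysis, 7 (1970).

[8] U. FEIGE, *Introduction to semirandom models*, in Beyond the Worst-Case Analysis of Algorithms, T. Roughgarden, ed., Cambridge University Press, 2021.

[9] U. FEIGE AND J. KILIAN, *Heuristics for semirandom graph problems*, Journal of Computer and System Sciences, 63 (2001).

[10] A. FRIEZE, M. JERRUM, AND R. KANNAN, *Learning linear transformations*, in Foundations of Computer Science, 1996.

[11] A. FRIEZE AND R. KANNAN, *Quick approximation to matrices and applications*, Combinatorica, 19 (1999).

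[12] R. KANNAN, S. VEMPALA, AND A. VETTA, *On clusterings: good, bad and spectral*, Journal of the ACM, 51 (2004).

[13] S. KHOT AND O. REGEV, *Vertex cover might be hard to approximate to within $2-\varepsilon$*, Journal of Computer and System Sciences, 74 (2008).

[14] M. LEDOUX AND M. TALAGRAND, *Probability in Banach Spaces*, Springer, 1991, Chapter 4.

[15] K. MAKARYCHEV, Y. MAKARYCHEV, AND A. VIJAYARAGHAVAN, *Approximation algorithms for semi-random partitioning problems*, in Symposium on Theory of Computing, 2012.

[16] P. MANURANGSI, *Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis*, Algorithms, 11 (2018).

[17] P. MANURANGSI, *Improved approximation algorithm for maximum balanced biclique*, arXiv:2604.27141, 2026.

[18] C. MCDIARMID, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989.

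[19] R. PEETERS, *The maximum edge biclique problem is NP-complete*, Discrete Applied Mathematics, 131 (2003).

[20] C. M. PROCOPIUC, M. JONES, P. K. AGARWAL, AND T. MURALI, *A Monte Carlo algorithm for fast projective clustering*, in International Conference on Management of Data, 2002, pp. 418–427.

[21] E. SHAHAM, H. YU, AND X.-L. LI, *On finding the maximum edge biclique in a bipartite graph: a subspace clustering approach*, in SIAM International Conference on Data Mining, 2016.
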